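\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\appr}{\mathrm{approx}}

\title{On Moment Stability of SGD and Sharp Generalization Rates\\ of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma and Ying bounded the generalization error of a locally smooth interpolating network, at a minimum that is $k$-th order linearly stable for stochastic gradient descent (SGD), by a multiple of $(nw)^{1/k}\delta^2+\varepsilon$. Here $n$ is the sample size, $w$ is the number of parameters, and all but an $\varepsilon$ fraction of the test data lie within distance $\delta$ of the sample. We remove the factor $(nw)^{1/k}$ and weaken the hypothesis to stability of one absolute moment of any real order $p>0$. The bound becomes $\delta^2+\varepsilon$ for $p>1$ and $\delta^{2p}\log(1/\delta)+\varepsilon$ for $p\le1$. ReLU networks attain both rates, including the logarithm, while a negative Lyapunov exponent alone gives no decay. The proof combines an eigenvalue inequality for fractional moments of random matrix products with a compression bound that carries empirical gradient moments over to the data distribution.
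\end{abstract}

\section{Introduction}\label{sec:intro}

An over-parameterized network has many interpolation solutions, and SGD with a fixed learning rate can settle only at those that are dynamically stable~\cite{wme}. Stability limits the sharpness of a minimum, which has long been linked to generalization~\cite{hs}. Ma and Ying~\cite{my} made this link rigorous for general architectures. They observed that the gradient with respect to the first-layer weights controls the gradient with respect to the input. Under $k$-th order linear stability and a local smoothness condition, their Theorem~6 bounds the generalization error by a multiple of $(nw)^{1/k}\delta^2+\varepsilon$. The prefactor matters. For data of intrinsic dimension $m$, the radius $\delta$ is about $n^{-1/m}$, so with mean-square stability ($k=2$) and $w\ge n$ the bound fails to decay as soon as $m\ge2$. They suggested that the dependence on $n$ could be removed for large $k$, and left this open.

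Parts of their argument have since been improved. For batch size one and learning rate $\eta$, Wu and Su~\cite{ws} showed that mean-square stability bounds the trace of the Hessian by $2/\eta$; see also~\cite{db}. Mulayoff and Michaeli~\cite{mm} found the exact mean-square threshold for every batch size. MacDonald, Valmadre and Lucey~\cite{mvl} bounded the mean absolute error by $\delta$ times the largest input gradient near the training data, plus a term for the target. Under stability of order $k$ the square of that largest gradient can be of size $n^{1/k}$, so bounds through the maximum retain the power of $n$. Rates for two-layer ReLU networks have been derived from path norms~\cite{ws,lqwp,lcpw}. In another direction, SGD can converge to minima that are unstable in mean square~\cite{ziyin,ce}. Chemnitz and Engel~\cite{ce} proved, under genericity assumptions, that the sign of a Lyapunov exponent decides which minima are possible limits, and asked what this exponent implies for generalization.

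We study two questions: (1) \emph{How little stability is enough for generalization?} (2) \emph{What rate does a given amount of stability guarantee?} We measure stability by the real order $p>0$ of a moment that does not grow exponentially. Every minimum with a negative Lyapunov exponent has such an order. Informally, the answer is as follows.

\medskip
{\it\noindent{\bf(Main result)} Consider a locally smooth interpolation solution for a Lipschitz target. Suppose that (1) the $p$-th absolute moment of linearized SGD does not grow exponentially, (2) a test point lies within $\delta$ of the sample with probability at least $1-\varepsilon$, and (3) the model and the target are bounded by $M$. Then, with high probability,
\[
\text{generalization error}\ \lesssim\ \varepsilon M^2+
\begin{cases}\delta^2,& p>1,\\ \delta^{2p}\log(1/\delta),&0<p\le1.\end{cases}
\]
The constants involve $p$, $M$, the learning rate, the batch size and the smoothness constants, which include the norm of the first layer. They do not involve $n$ or $w$. Neither rate can be improved.}
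\medskip

The formal statements are Theorems~\ref{thm:gen} and~\ref{thm:lower}. The argument starts from an inequality for i.i.d.\ random $w\times w$ matrices with eigenvalues $\lambda_j$:
\[
\lim_{t\to\infty}\big(\EE\|A_t\cdots A_1\|^p\big)^{1/t}\ \ge\ \frac1w\,\EE\sum_{j=1}^w|\lambda_j(A_1)|^p,\qquad 0<p\le2.
\]
For SGD with batch size one, $A_1=I-\eta a_ia_i^T$, where $a_i$ is the parameter gradient of the model at a random training point. All but one of the eigenvalues equal $1$. If the left side is at most $1$, the dimension therefore cancels and leaves $\frac1n\sum_i|1-\eta\|a_i\|^2|^p\le1$. Hence few training points have large gradients. We then show that a small set of training points, however it is chosen, cannot be the only neighbors of a large part of the test distribution. This replaces the maximum over the sample by an average. Our contributions are:
\begin{enumerate}
\item A dimension-free bound on the per-sample gradients under stability of any order $0<p\le2$, for any batch size. For batch size one it describes exactly which gradient norms are possible.
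\item Bounds on the population Sobolev seminorm, the generalization error and the adversarial error, with no power of $n$ or $w$. The factor $n^{1/k}$ of~\cite{my} disappears already at $k=2$, and the rate on $m$-dimensional data is $n^{-2/m}$ for every $p>1$.
\item Matching lower bounds, which place the threshold exactly at $p=1$.
\item An extension of the $\tilde O(1/n)$ bound of~\cite{ws} for bias-free two-layer ReLU networks from $p=2$ to every $p>0$.
\end{enumerate}

\section{Preliminaries}\label{sec:pre}

\paragraph{Basic notations}
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\|\cdot\|_s$ for the $\ell_s$ norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are counted with algebraic multiplicity. The closed Euclidean ball is $\cB(x,r)$, the coordinate vectors are $e_j$, and $t_+=\max(t,0)$.

\paragraph{Problem settings}
The setting is that of~\cite{my}. The model $f(x,W)\in\RR$ is continuous in the input $x\in\RR^d$ and has parameters $W\in\RR^w$. A neural network has the form $f(x,W)=\tilde f(W_1x,W_2)$, where $W_1$ is its first layer. The points $x_1,\dots,x_n$, $n\ge3$, are drawn independently from $\mu$ and labeled by a target $f^*$. With $L_i(W)=\frac12(f(x_i,W)-f^*(x_i))^2$, SGD with learning rate $\eta$ and batch size $B$ is
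\begin{equation}\label{eq:sgd}
W^{(t)}=W^{(t-1)}-\frac\eta B\sum_{i\in\xi_t}\nabla L_i(W^{(t-1)}),
\end{equation}
where the $\xi_t$ are independent uniform $B$-element subsets of $\{1,\dots,n\}$. An \emph{interpolation solution} is a point $W^*$ at which each $f(x_i,\cdot)$ is differentiable and equals $f^*(x_i)$. Put
\[
a_i=\nabla_Wf(x_i,W^*),\qquad L(W^*)=\int\big(f(x,W^*)-f^*(x)\big)^2d\mu(x),\qquad \cX_\delta=\bigcup_{i=1}^n\cB(x_i,\delta).
\]

\begin{definition}[\cite{my}]\label{def:smooth}
The model is \textbf{$(C,\delta_\appr,k)$-locally smooth} at $W^*$ if
$\|\nabla_Wf(x_i,W)\|_{2k}\le C(\|a_i\|_{2k}+1)$ for all $i$ and all $\|W-W^*\|\le\delta_\appr$. The distribution $\mu$ is \textbf{$(n,\delta,\varepsilon_1,\varepsilon_2)$-covered} if $\mu(\cX_\delta^c)<\varepsilon_2$ with probability at least $1-\varepsilon_1$.
\end{definition}

We need only the following consequence of local smoothness; see Proposition~\ref{prop:control}.

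\begin{definition}\label{def:control}
For $\kappa,\Delta>0$, the solution $W^*$ is \textbf{$(\kappa,\Delta)$-controlled} if, for every $i$, the function $f(\cdot,W^*)$ is $\kappa(\|a_i\|+1)$-Lipschitz on $\cB(x_i,\Delta)$.
\end{definition}

\section{Moment stability theory of SGD}\label{sec:stab}

Linearizing~\eqref{eq:sgd} at $W^*$ sends an initial deviation $v$ to $\Pi_tv$, where
\[
\Pi_t=A_t\cdots A_1,\qquad\Pi_0=I,\qquad A_t=I-\frac\eta B\sum_{i\in\xi_t}a_ia_i^T .
\]
For $p>0$ let $\rho_p=\lim_{t\to\infty}(\EE\|\Pi_t\|^p)^{1/t}$. The limit exists by submultiplicativity. The same growth rate governs the heavy tails of SGD in~\cite{gsz}.

\begin{definition}
For a real number $p>0$, the solution $W^*$ is \textbf{$p$-stable} if $\rho_p\le1$.
\end{definition}

In~\cite{my}, $W^*$ is called \emph{$k$-th order linearly stable} if there is a constant $K$ with $\|\EE(\Pi_tv)^{\otimes k}\|_F\le K\|\EE v^{\otimes k}\|_F$ for all $t$ and all random initial deviations $v$. The \emph{Lyapunov exponent}~\cite{ce} is $\inf_t\frac1t\EE\log\|\Pi_t|_{\mathcal N}\|$, where $\mathcal N$ is the span of the $a_i$. The next proposition compares these notions. Its last part gives a criterion in terms of the nonlinear dynamics.

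\begin{proposition}\label{prop:notions}
\begin{enumerate}
\item[(a)] A $p$-stable solution is $q$-stable for all $0<q<p$.
\item[(b)] A $k$-th order linearly stable solution is $k$-stable if $k$ is even. It is $(k-1)$-stable if $k\ge3$ is odd and $w>n$.
\item[(c)] A solution with negative Lyapunov exponent is $p$-stable for some $p>0$.
\item[(d)] Let each $f(x_i,\cdot)$ be $C^2$. If there is a constant $K$ such that the iterates~\eqref{eq:sgd} satisfy
$\PP(\sup_t\|W^{(t)}-W^*\|>R)\le K(\|W^{(0)}-W^*\|/R)^p$
for all $W^{(0)}$ and all $R$ in some interval $(0,R_0]$, then $W^*$ is $p$-stable.
\end{enumerate}
\end{proposition}

Proofs are in the appendix. By (a), we may assume $p\le2$ from now on. For integer orders the tensor moments obey a closed linear recursion, which is the basis of~\cite{my,mm}. Fractional moments have no such recursion, and we use the following inequality instead.

\begin{theorem}\label{thm:matrix}
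Let $A,A_1,A_2,\dots$ be i.i.d.\ bounded random real $w\times w$ matrices, and let $0<p\le2$. Then
\[
\rho_p\ \ge\ \frac1w\,\EE\sum_{j=1}^w|\lambda_j(A)|^p .
\]
\end{theorem}

The proof applies the change of basis of Lewis~\cite{lewis} (see~\cite{sz} for $p<1$) to a converse Lyapunov function of the kind used for switched systems~\cite{om}. Other lower bounds on $\rho_p$, for integer $p$, appear in~\cite{opj}. The range of $p$ cannot be enlarged: if $A$ projects $\RR^2$ onto a uniformly random line, then $\rho_p$ is the average of $|\cos\phi|^p$, which is below $1/2$ for $p>2$.

\begin{theorem}\label{thm:moment}
Let $W^*$ be $p$-stable with $0<p\le2$. If $p\ge1$ or $B=1$, then
\begin{equation}\label{eq:exact}
\frac1n\sum_{i=1}^n\Big|1-\frac\eta B\|a_i\|^2\Big|^p\le1 .
\end{equation}
For all $p\in(0,2]$ and all $B$,
\begin{equation}\label{eq:moment}
\Big(\frac1n\sum_{i=1}^n\|a_i\|^{2p}\Big)^{1/p}\le\Gamma:=\frac{(2B)^{\max(1,1/p)}}{\eta}.
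\end{equation}
\end{theorem}

The case $p=2$ is essentially contained in the necessary conditions of~\cite{mm}, and the resulting trace bound is that of~\cite{db,ws}. The new range is $p<2$. For example, the trace $\frac1n\sum_i\|a_i\|^2$ of the Hessian is at most $2B/\eta$ as soon as the first absolute moment is stable.

\begin{remark}\label{rem:collinear}
Let $B=1$ and let all $a_i$ be multiples of one vector. Then $\Pi_t$ multiplies that vector by a product of i.i.d.\ scalars $1-\eta\|a_i\|^2$ and fixes its orthogonal complement. In this case~\eqref{eq:exact} is equivalent to $p$-stability, for every $p>0$. In particular, one can have $\eta\|a_1\|^2=1+n^{1/p}$ and $\eta\|a_i\|^2=1$ for $i>1$. So the largest gradient is not bounded independently of $n$, and for $p<1$ neither is the trace of the Hessian.
\end{remark}

\section{The Sobolev regularization effect on the population}\label{sec:sob}

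We first give two sources of the control in Definition~\ref{def:control}. Part (a) is Proposition~3 of~\cite{my}, written for the Euclidean norm.

\begin{proposition}\label{prop:control}
\begin{enumerate}
\item[(a)] Let $f=\tilde f(W_1x,W_2)$ with $\tilde f$ differentiable, and let all $x_i\ne0$. If the model is $(C,\delta_\appr,k)$-locally smooth at $W^*$, then $W^*$ is $(\kappa,\Delta)$-controlled with
\begin{equation}\label{eq:kappa}
\kappa=\frac{Cd^{\frac12-\frac1{2k}}\|(W_1^*)^T\|_{2k}}{\min_i\|x_i\|_{2k}},\qquad
\Delta=\frac{\delta_\appr\min_i\|x_i\|}{\|W_1^*\|}.
\end{equation}
\item[(b)] Let $f=\sum_jv_j\sigma((W_1x)_j+\gamma_j)$, with all parameters trained and with $\sigma$ the tanh, logistic or softplus function. Then every $W^*$ is $(e\|W_1^*\|,\,1/(2\|W_1^*\|))$-controlled.
\end{enumerate}
\end{proposition}

The index $k$ in (a) need not be related to the order of stability. For $k=1$ the constant $\kappa$ has no explicit factor of $d$.

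Theorem~\ref{thm:moment} bounds an average over the sample, and we need an average over $\mu$. Since $W^*$ depends on the sample, its large gradients could sit at the training points that serve the most test points. We therefore need an estimate that holds for all assignments of values to the training points at once.

Fix $\delta>0$, $\alpha>0$ and $\nu\in\{1,2\}$, and put
\[
\beta=\begin{cases}2\alpha+5,&\nu=2,\\2\alpha+4+5^d,&\nu=1,\end{cases}
\qquad\omega(\theta)=\beta\theta\log\frac e\theta .
\]
The function $\omega$, with $\omega(0)=0$, is increasing and concave on $[0,1]$. For $x\in\cX_\delta$ let $\hat x$ be the nearest training point, with ties broken by index, and let
\[
I(x)=\{i:\ x\in\cB(x_i,\nu\delta)\text{ and }\hat x\in\cB(x_i,\nu\delta)\}.
\]
This set contains the index of $\hat x$. For $b\in[0,\infty)^n$ write $\underline b(x)=\min_{i\in I(x)}b_i$.

\begin{theorem}\label{thm:transfer}
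For every distribution $\mu$ there is an event $\cE$, determined by the sample and of probability at least $1-n^{-\alpha}$, on which the following hold for all $b\in[0,\infty)^n$:
\begin{align}
\int_{\cX_\delta}\underline b\,d\mu&\le\beta\Big(\frac q{q-1}\Big)^2\Big(\frac1n\sum_ib_i^q\Big)^{1/q}&&\text{for all }q>1,\label{eq:Lq}\\
\int_{\cX_\delta}\underline b\,d\mu&\le\omega\Big(\frac1n\sum_ib_i\Big)&&\text{if all }b_i\le1.\label{eq:L1}
\end{align}
\end{theorem}

The proof uses the sample compression argument of Littlestone and Warmuth~\cite{lw}, which is familiar in nearest-neighbor classification~\cite{gkn}. For $\nu=1$ it also uses Stone's covering by cones~\cite{stone}. Learning under a different notion of average smoothness is studied in~\cite{agk}. Theorems~\ref{thm:moment} and~\ref{thm:transfer} give a Sobolev bound with respect to the data distribution.

\begin{corollary}\label{cor:sob}
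On $\cE$, let $W^*$ be $p$-stable and $(\kappa,\nu\delta)$-controlled, with $f(\cdot,W^*)$ differentiable. Then for $0<q<p\le2$,
\[
\int_{\cX_\delta}\|\nabla_xf(x,W^*)\|^{2q}d\mu(x)\le2\beta\Big(\frac p{p-q}\Big)^2\big(\kappa(\sqrt\Gamma+1)\big)^{2q}.
\]
\end{corollary}

\section{Generalization error and adversarial robustness}\label{sec:gen}

As in~\cite{my}, assume that $f^*$ is $M_2$-Lipschitz and that $|f^*|$ and $|f(\cdot,W^*)|$ are at most $M_1$ on the support of $\mu$. With $\Gamma$ from~\eqref{eq:moment}, put
\[
\Lambda=\kappa(\sqrt\Gamma+1)+M_2 .
\]

\begin{theorem}\label{thm:gen}
On the event $\cE$, which has probability at least $1-n^{-\alpha}$, the following holds simultaneously for all models, all $p\in(0,2]$ and all $\kappa>0$. Every $p$-stable, $(\kappa,\nu\delta)$-controlled interpolation solution satisfies
\begin{equation}\label{eq:gen}
L(W^*)\le4M_1^2\,\mu(\cX_\delta^c)+
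\begin{cases}
\beta\big(\frac p{p-1}\big)^2(\Lambda\delta)^2,&1<p\le2,\\[1ex]
4M_1^2\,\omega\Big(\min\Big\{1,\,2\big(\frac{\Lambda\delta}{2M_1}\big)^{2p}\Big\}\Big),&0<p\le1.
\end{cases}
\end{equation}
\end{theorem}

Take $p=2$ and $\alpha=1$. Propositions~\ref{prop:notions} and~\ref{prop:control}(a) and a union bound then give the direct counterpart of Theorem~6 of~\cite{my}.

\begin{corollary}\label{cor:my}
Let $\mu$ be $(n,\delta,\varepsilon_1,\varepsilon_2)$-covered and let the model be as in Proposition~\ref{prop:control}(a). Let $k\ge2$, with $w>n$ if $k$ is odd. Suppose that with probability at least $1-\varepsilon_1$, SGD finds a $k$-th order linearly stable interpolation solution at which the model is $(C,\delta_\appr,k)$-locally smooth, with $\delta_\appr\ge\nu\delta\|W_1^*\|/\min_i\|x_i\|$. Then with probability at least $1-2\varepsilon_1-1/n$,
\[
L(W^*)\le4\beta\Big(\kappa\big(\sqrt{2B/\eta}+1\big)+M_2\Big)^2\delta^2+4M_1^2\varepsilon_2 ,
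\]
where $\kappa$ is given by~\eqref{eq:kappa}, $\beta=7$ if $\nu=2$, and $\beta=5^d+6$ if $\nu=1$.
\end{corollary}

The choice $\nu=1$ is exactly the smoothness radius required in~\cite{my}. Doubling that radius makes $\beta$ an absolute constant.

\begin{remark}
For the networks of Proposition~\ref{prop:control}(b), no smoothness hypothesis is needed. If $4\delta\|W_1^*\|\le1$, Theorem~\ref{thm:gen} applies with $\nu=2$ and $\kappa=e\|W_1^*\|$. Otherwise $L(W^*)\le4M_1^2\le64M_1^2\|W_1^*\|^2\delta^2$.
\end{remark}

We now turn to rates in $n$. Call $\mu$ \emph{$m$-dimensional}, for $m\ge1$, if there is $c_0>0$ with $\mu(\cB(x,r))\ge c_0r^m$ for all $x$ in its support and all $r\in(0,1]$. A density bounded below on a finite union of compact $m$-dimensional submanifolds is an example. Put
\[
\delta_n=\Big(\frac{32\log n}{c_0n}\Big)^{1/m},\qquad
R_p(n,\Delta)=\min\big\{n^{-2p/m},\ n^{-2/m}\Delta^{-m(1-p)/p}\big\}.
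\]

\begin{theorem}\label{thm:rate}
Let $\mu$ be $m$-dimensional. Fix $p\in(0,2]$, $\varepsilon\in(0,1)$ and $\Delta\in[2\delta_n,1]$. With probability at least $1-\varepsilon-3/n$, every $p$-stable, $(\kappa,\Delta)$-controlled interpolation solution satisfies
\[
L(W^*)\le K(\Lambda^2+M_1^2)\cdot
\begin{cases}n^{-2/m},&p>1,\\R_p(n,\Delta)\log^3n,&p\le1,\end{cases}
\]
where $K$ depends only on $p,m,c_0,\varepsilon$.
\end{theorem}

For $p<1$ the smoothness radius affects the rate. Up to logarithms, the rate is always at least as fast as $n^{-2p/m}$, and it is $n^{-2/m}$ when $\Delta$ is fixed. For $p>1$ the logarithm is avoided by using moments of the distance to the sample in place of its maximum, as in~\cite{ks}.

\paragraph{Tightness of the bounds}
In the next theorem $f^*=0$, $M_1=1$ and $M_2=0$.

\begin{theorem}\label{thm:lower}
In each case below, with probability tending to one, there is a ReLU network with all parameters trained that has an interpolation solution with the stated properties. In (a)--(c), $\mu$ is uniform on $[0,1]^m$ and $n\to\infty$. In (b)--(d), $B=\eta=1$. The constant $c>0$ depends only on $m$ in (a), and only on $m$ and $p$ elsewhere.
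\begin{enumerate}
\item[(a)] Given any $\kappa,\eta>0$ and $B\le n$, the solution is $p$-stable for all $p$ and $(\kappa,\Delta)$-controlled for all $\Delta$, and $L(W^*)\ge c\min\{1,\kappa^2(1+B/\eta)n^{-2/m}\}$.
\item[(b)] Given $0<p\le1$ and $\Delta=\Delta_n\le1/16$ with $n\Delta^m\to\infty$, the solution is $p$-stable and $(1,\Delta)$-controlled, and $L(W^*)\ge cR_p(n,\Delta)$.
\item[(c)] The solution has negative Lyapunov exponent and is $(1,1/16)$-controlled, and $L(W^*)\ge8^{-m}/2$.
\item[(d)] Given $0<p\le1$, there is a sequence of triples $(\delta,n,\mu)$, with $\delta\to0$ and $\mu$ supported in $[1,2]^5$, along which $\mu(\cX_\delta^c)\le2\delta^{2p}$, the solution is $p$-stable and $(1,2\delta)$-controlled, and $L(W^*)\ge c\,\delta^{2p}\log(1/\delta)$.
\end{enumerate}
\end{theorem}

Part (a) matches the rate for $p>1$ and its dependence on $\kappa$ and $B/\eta$. Part (b) matches Theorem~\ref{thm:rate} up to logarithms. Part (d) matches the second case of~\eqref{eq:gen} including the logarithm, so a bound of order $\delta^2+\mu(\cX_\delta^c)$ holds exactly when $p>1$. We do not claim that the dependence on $B$ is optimal for $p<1$.

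Part (a) also explains why Corollary~\ref{cor:my} excludes $k=1$. First-order linear stability concerns only the mean of the iterate and is equivalent to stability of full-batch gradient descent. Taking $B=n$ in (a) shows that a factor $n$ is then unavoidable for controlled solutions.

These examples describe the worst case among stable, controlled solutions. They do not say that SGD reaches such solutions from a typical initialization. Earlier constructions of flat networks that generalize poorly appear in~\cite{wlm,lqwp}, and they too rely on rarely active units.

\paragraph{Two-layer ReLU networks}
For bias-free two-layer networks on the sphere, Wu and Su~\cite{ws} obtained the rate $\tilde O(1/(\eta^2n))$ without any smoothness hypothesis, assuming mean-square stability with $B=1$. Their argument passes through the trace of the Hessian. A quantile of the gradient norms is in fact enough, so every order $p>0$ works.

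\begin{theorem}\label{thm:relu}
Let $f(x,W)=\sum_jv_j(u_j^Tx)_+$ have any width, let $\mu$ be uniform on the sphere of radius $\sqrt d$, and assume only that $|f^*|\le1$. Fix $p\in(0,2]$, $\eta$, $B$ and $\varepsilon\in(0,1)$. There is an absolute constant $K$ such that if $n\ge K(d+\log(2/\varepsilon))$, then with probability at least $1-\varepsilon$ every $p$-stable interpolation solution satisfies
\[
L(W^*)\le K\big(1+32^{1/p}\Gamma\big)^2\,\frac{\log^3n+\log(2/\varepsilon)}n .
\]
\end{theorem}

\paragraph{Adversarial robustness}
The robustness bound of~\cite{my} concerns perturbations of training points and carries a factor $(nw)^{1/(2k)}$. On average over test points no such factor appears. For $\zeta\ge0$ define
\[
L_\zeta(W^*)=\int\sup_{\|x'-x\|\le\zeta}\big(f(x',W^*)-f^*(x)\big)^2d\mu(x).
\]

\begin{theorem}\label{thm:robust}
In Theorem~\ref{thm:gen}, suppose that $W^*$ is $(\kappa,\nu\delta+\zeta)$-controlled and that $|f(\cdot,W^*)|\le M_1$ within distance $\zeta$ of the support of $\mu$. Then $L_\zeta(W^*)$ is at most the right side of~\eqref{eq:gen} with $\Lambda\delta$ replaced by $\Lambda(\delta+\zeta)$.
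\end{theorem}

\section{Conclusion}

For controlled interpolation solutions, the order of the stable moment of SGD determines the worst-case generalization rate. Every order above one gives $\delta^2$, with no loss in the sample size or the number of parameters. Orders $p\le1$ give $\delta^{2p}\log(1/\delta)$, and a negative Lyapunov exponent alone gives no decay. For general architectures the bounds still assume local smoothness and involve the norm of the first layer. Deriving these two properties from the training dynamics remains open.

\appendix

\section{Proofs for Section~\ref{sec:stab}}

\subsection{Proof of Proposition~\ref{prop:notions}}
Part (a) is Jensen's inequality. For (b) and (d), note that $\rho_p\le1$ as soon as $\EE\|\Pi_tv\|^p$ grows subexponentially for each $v$ in a basis of $\RR^w$.

(b) For even $k$ and deterministic $v$, the quantity $\EE\|\Pi_tv\|^k=\langle\EE(\Pi_tv)^{\otimes k},I^{\otimes k/2}\rangle$ is bounded in $t$. For odd $k$ and $w>n$, choose $z\neq0$ orthogonal to all $a_i$, so that $z^T\Pi_t=z^T$. If $z^Tv=1$, then
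\[
\EE\|\Pi_tv\|^{k-1}=\big\langle\EE(\Pi_tv)^{\otimes k},\,z\otimes I^{\otimes(k-1)/2}\big\rangle
\]
is bounded in $t$. Such vectors $v$ span $\RR^w$.

(c) Choose $t$ such that $Z=\|\Pi_t|_{\mathcal N}\|$ has $\EE\log Z<0$. The variable $Z$ takes finitely many values, so $(\EE Z^p-1)/p\to\EE\log Z$ as $p\downarrow0$, also when the limit is $-\infty$. Hence $\EE Z^p<1$ for some $p>0$. Each $A_t$ preserves $\mathcal N$ and is the identity on $\mathcal N^\perp$, so submultiplicativity gives $\rho_p\le1$.

(d) Fix $t$, a unit vector $v$ and $s>0$. Take $W^{(0)}=W^*+\epsilon v$ and $R=s\epsilon$. For each of the finitely many batch sequences, the chain rule gives $(W^{(t)}-W^*)/\epsilon\to\Pi_tv$ as $\epsilon\downarrow0$. Hence $\PP(\|\Pi_tv\|>s)\le Ks^{-p}$. Since $\|\Pi_t\|\le c^t$ for some $c\ge1$, integrating the tail gives $\EE\|\Pi_tv\|^p\le1+Kpt\log c$. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}
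Fix $z>\rho_p$. For a real $w\times w$ matrix $T$ define
\[
\Phi(T)=\sum_{t\ge0}z^{-t}\,\EE\|T\Pi_t\|_F^p .
\]
Since $\|T\Pi_t\|_F\le\|T\|_F\|\Pi_t\|$, the series converges locally uniformly and $\Phi$ is continuous. The matrix $A\Pi_t$ has the law of $\Pi_{t+1}$, so
\begin{equation}\label{eq:super}
\EE\,\Phi(TA)=z\big(\Phi(T)-\|T\|_F^p\big)\le z\,\Phi(T).
\end{equation}

\emph{Step 1: choice of basis.} As $\Phi(T)\ge\|T\|_F^p$, the function $\Phi$ attains a positive minimum on the closed set $\{\det T=1\}$. From now on $T$ is a minimizer and $Y_t=T\Pi_t$. Put
\[
Q=\sum_{t\ge0}z^{-t}\,\EE\big[\|Y_t\|_F^{p-2}Y_tY_t^T\big],
\]
where the integrand is zero if $Y_t=0$. Then $Q$ is symmetric and $\tr Q=\Phi(T)$.

Let $X$ be symmetric with trace zero. Then $\det e^{sX}=1$, so $s\mapsto\Phi(e^{sX}T)$ is minimal at $s=0$. For $Y\ne0$,
\[
\frac d{ds}\|e^{sX}Y\|_F^p=p\,\|e^{sX}Y\|_F^{p-2}\tr\big(Xe^{sX}YY^Te^{sX}\big).
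\]
For $|s|\le1$ this is at most $p\|X\|e^{p\|X\|}\|Y\|_F^p$ in absolute value. We may therefore differentiate under the sum and the expectation, and we obtain $\tr(XQ)=0$. As $X$ was arbitrary,
\begin{equation}\label{eq:iso}
Q=\frac{\Phi(T)}w\,I .
\end{equation}

\emph{Step 2: concavity.} Let $M$ be any real $w\times w$ matrix, and write $M^TM=\sum_js_j^2u_ju_j^T$ with singular values $s_j$ and an orthonormal basis $(u_j)$. For $Y\ne0$ the weights $\pi_j=\|Y^Tu_j\|^2/\|Y\|_F^2$ sum to one. Since $p\le2$, the function $s\mapsto s^{p/2}$ is concave, and
\[
\|MY\|_F^p=\|Y\|_F^p\Big(\sum_j\pi_js_j^2\Big)^{p/2}\ge\|Y\|_F^p\sum_j\pi_js_j^p=\sum_js_j^p\,u_j^T\big(\|Y\|_F^{p-2}YY^T\big)u_j .
\]
Take $Y=Y_t$, sum with the weights that define $\Phi$, and use~\eqref{eq:iso}. This gives
\begin{equation}\label{eq:lewis}
\Phi(MT)\ge\frac{\Phi(T)}w\sum_js_j^p\ge\frac{\Phi(T)}w\sum_j|\lambda_j(M)|^p .
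\end{equation}
The last step is Weyl's inequality~\cite{weyl}: $\sum_j|\lambda_j(M)|^p\le\sum_js_j^p$ for every square matrix and every $p>0$.

\emph{Step 3.} Apply~\eqref{eq:lewis} to $M=TAT^{-1}$, which has the eigenvalues of $A$. Taking expectations and using~\eqref{eq:super} gives $\frac1w\EE\sum_j|\lambda_j(A)|^p\le z$. Let $z\downarrow\rho_p$. \qed

\subsection{Proof of Theorem~\ref{thm:moment}}
Let $V$ be the $w\times B$ matrix with columns $\sqrt{\eta/B}\,a_i$, $i\in\xi_1$, so that $A_1=I-VV^T$. The matrix $G=V^TV$ has the same nonzero eigenvalues as $VV^T$. Its diagonal entries are $\tau_i=\eta\|a_i\|^2/B$, $i\in\xi_1$. Put $\varphi(s)=|1-s|^p-1$. Since $\varphi(0)=0$, Theorem~\ref{thm:matrix} gives
\begin{equation}\label{eq:gram}
\EE\tr\varphi(G)=\EE\tr\varphi(VV^T)=\EE\sum_{j=1}^w|\lambda_j(A_1)|^p-w\le0 .
\end{equation}
For $B=1$ this is~\eqref{eq:exact}.

Let $p\ge1$. Then $\varphi$ is convex, and Jensen's inequality in an eigenbasis of $G$ gives $\varphi(G_{ll})\le\varphi(G)_{ll}$ for each $l$. Each index lies in $\xi_1$ with probability $B/n$, so~\eqref{eq:gram} yields $\frac Bn\sum_i\varphi(\tau_i)\le0$. This is~\eqref{eq:exact}. Minkowski's inequality then gives $(\frac1n\sum_i\tau_i^p)^{1/p}\le2$, which is~\eqref{eq:moment}.

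Let $p<1$. Subadditivity of $s^p$ gives $s^p\le\varphi(s)+2$ for $s\ge0$, so $\EE\tr(G^p)\le2B$. By subadditivity and then concavity,
\[
\tr(G^p)\ge(\tr G)^p=\eta^p\Big(\frac1B\sum_{i\in\xi_1}\|a_i\|^2\Big)^p\ge\frac{\eta^p}B\sum_{i\in\xi_1}\|a_i\|^{2p}.
\]
Taking expectations proves~\eqref{eq:moment}. \qed

\section{Proofs for Section~\ref{sec:sob}}

\subsection{Proof of Proposition~\ref{prop:control}}
Balls are convex, so it suffices to bound $\|\nabla_xf(x,W^*)\|$ for $x\in\cB(x_i,\Delta)$.

(a) Following~\cite{my}, put $W_1=W_1^*+W_1^*(x-x_i)x_i^T/\|x_i\|^2$. Then $W_1x_i=W_1^*x$ and $\|W_1-W_1^*\|_F\le\delta_\appr$. Let $g$ be the gradient of $\tilde f(\cdot,W_2^*)$ at $W_1^*x$. The first-layer gradient of $f(x_i,\cdot)$ at $(W_1,W_2^*)$ is $gx_i^T$, so
\[
\|g\|_{2k}\|x_i\|_{2k}\le C(\|a_i\|_{2k}+1)\le C(\|a_i\|+1).
\]
Finally, $\|\nabla_xf(x,W^*)\|=\|(W_1^*)^Tg\|\le d^{\frac12-\frac1{2k}}\|(W_1^*)^T\|_{2k}\|g\|_{2k}$.

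(b) Each of the three activations has $\sigma'>0$ and $|\sigma''|\le2\sigma'$. Hence $\sigma'(s+h)\le e\,\sigma'(s)$ for $|h|\le1/2$. Let $g(x)$ have entries $v_j\sigma'((W_1^*x)_j+\gamma_j)$. On $\cB(x_i,\Delta)$ each pre-activation moves by at most $1/2$, so $\|g(x)\|\le e\|g(x_i)\|$. The vector $g(x_i)$ is the gradient with respect to the biases, so $\|g(x_i)\|\le\|a_i\|$. Now use $\nabla_xf(x,W^*)=(W_1^*)^Tg(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}
\emph{Step 1: cells.} Put $D=1$ if $\nu=2$ and $D=5^d$ if $\nu=1$, so that $\beta=D+4+2\alpha$. We cover $\cB(0,\delta)$ by closed sets $K_1,\dots,K_D$, each containing $0$ and of diameter at most $\nu\delta$. For $\nu=2$ take the ball itself. For $\nu=1$ take a $1/2$-net $z_1,\dots,z_D$ of the unit sphere, with repetitions if needed, and let
\[
K_l=\{su:\ 0\le s\le\delta,\ \|u\|=1,\ \|u-z_l\|\le1/2\}.
\]
Two such directions satisfy $u^Tu'\ge1/2$, so $\|su-s'u'\|^2\le s^2+s'^2-ss'\le\delta^2$.

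\emph{Step 2: the event.} For a nonempty $J\subset\{1,\dots,n\}$ and $P\subset J\times\{1,\dots,D\}$, put $U_P=\bigcup_{(j,l)\in P}(x_j+K_l)$. Let $\cE$ be the event that, for all such pairs $(J,P)$,
\[
x_i\notin U_P\text{ for all }i\notin J\quad\Longrightarrow\quad\mu(U_P)\le\omega(|J|/n).
\]
Write $h=|J|$. If $h\ge n/2$, then $\omega(h/n)\ge1$ and the implication is trivial. If $h<n/2$, condition on $(x_j)_{j\in J}$. This fixes $U_P$, and the other $n-h$ points are independent of it. The implication therefore fails with probability at most
\[
e^{-(n-h)\omega(h/n)}\le\Big(\frac h{en}\Big)^{\beta h/2}.
\]
Since $en/h>4$, the number of pairs with $|J|=h$ is $\binom nh2^{Dh}\le(en/h)^{h+Dh/2}$. The function $h\log(en/h)$ increases on $[1,n]$, so $(h/(en))^h\le1/n$. Hence
\[
\PP(\cE^c)\le\sum_{1\le h<n/2}\Big(\frac h{en}\Big)^{(1+\alpha)h}\le n^{-\alpha}\sum_{h\ge1}4^{-h}\le n^{-\alpha}.
\]

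\emph{Step 3: level sets.} Work on $\cE$, and fix $b$ and $s\ge0$. Let $J=\{i:b_i>s\}$ and $\theta(s)=|J|/n$. Suppose $x\in\cX_\delta$ and $\underline b(x)>s$, so that $I(x)\subset J$. Some cell $\hat x+K_l$ contains $x$. This cell also contains $\hat x$ and has diameter at most $\nu\delta$. Every training point in it, including $\hat x$, therefore has its index in $I(x)\subset J$. The union of these cells over all such $x$ is a set $U_P$ that contains no $x_i$ with $i\notin J$. Thus
\begin{equation}\label{eq:weak}
\mu\{x\in\cX_\delta:\underline b(x)>s\}\le\omega(\theta(s)).
\end{equation}
If $J$ is empty, both sides vanish.

\emph{Step 4: integration.} If all $b_i\le1$, then~\eqref{eq:weak} and the concavity of $\omega$ give
\[
\int_{\cX_\delta}\underline b\,d\mu\le\int_0^1\omega(\theta(s))\,ds\le\omega\Big(\int_0^1\theta(s)\,ds\Big)=\omega\Big(\frac1n\sum_ib_i\Big).
\]
For~\eqref{eq:Lq}, by homogeneity assume $\frac1n\sum_ib_i^q=1$. Then $\theta(s)\le s^{-q}$, and
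\[
\int_{\cX_\delta}\underline b\,d\mu\le1+\beta\int_1^\infty s^{-q}(1+q\log s)\,ds\le\beta\Big(1+\frac1{q-1}+\frac q{(q-1)^2}\Big)=\frac{\beta q^2}{(q-1)^2}.
\]
This proves both bounds. \qed

\subsection{Proof of Corollary~\ref{cor:sob}}
For any $M_2\ge0$ put $\Lambda_i=\kappa(\|a_i\|+1)+M_2$ and $\Lambda=\kappa(\sqrt\Gamma+1)+M_2$. From~\eqref{eq:moment},
\begin{equation}\label{eq:Lambda}
\frac1n\sum_i\Lambda_i^{2p}\le\begin{cases}\Lambda^{2p},&p\ge1/2,\\2\Lambda^{2p},&p<1/2.\end{cases}
\end{equation}
The first case is Minkowski's inequality, and the second follows from subadditivity of $s^{2p}$. Now take $M_2=0$ and $b_i=\Lambda_i^{2q}$. Control gives $\|\nabla_xf(x,W^*)\|^{2q}\le\underline b(x)$ on $\cX_\delta$. Apply~\eqref{eq:Lq} with exponent $p/q$. \qed

\section{Proofs for Section~\ref{sec:gen}}

\subsection{Proof of Theorem~\ref{thm:gen}}
Put $\err(x)=|f(x,W^*)-f^*(x)|$, and let $\Lambda_i$ be as in~\eqref{eq:Lambda}. The function $\err$ is $\Lambda_i$-Lipschitz on $\cB(x_i,\nu\delta)$ and vanishes at every training point. For $i\in I(x)$ this ball contains both $x$ and $\hat x$, so
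\begin{equation}\label{eq:point}
\err(x)\le\Lambda_i\|x-\hat x\|\le\Lambda_i\delta\qquad\text{for all }x\in\cX_\delta,\ i\in I(x).
\end{equation}
Also $\err\le2M_1$ almost everywhere, so $\cX_\delta^c$ contributes at most $4M_1^2\mu(\cX_\delta^c)$ to $L(W^*)$.

For $p>1$ take $b_i=(\Lambda_i\delta)^2$. Then $\err^2\le\underline b$ on $\cX_\delta$, and the claim follows from~\eqref{eq:Lq} with $q=p$ and from~\eqref{eq:Lambda}.

For $p\le1$ take $b_i=\min\{1,(\Lambda_i\delta/(2M_1))^2\}$. Then $\err^2\le4M_1^2\,\underline b$ almost everywhere on $\cX_\delta$. Since $\min\{1,s\}\le s^p$, the bound~\eqref{eq:Lambda} gives $\frac1n\sum_ib_i\le\min\{1,2(\Lambda\delta/(2M_1))^{2p}\}$. Apply~\eqref{eq:L1} and the monotonicity of $\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
Take $\delta=\delta_n$, $\nu=2$ and $\alpha=1$, and work on $\cE$. The constant $K\ge1$ may change from line to line. For $x$ in the support of $\mu$ and $r\le1$,
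\begin{equation}\label{eq:nn}
\PP\big(\min_i\|x-x_i\|>r\big)\le e^{-c_0nr^m}.
\end{equation}
Hence $\EE\mu(\cX_\delta^c)\le n^{-32}$, and $\mu(\cX_\delta^c)\le n^{-2}$ with probability at least $1-1/n$. Both $n^{-2/m}$ and, for $p\le1$, $R_p(n,\Delta)$ are at least $n^{-2}$. It therefore remains to bound $\int_{\cX_\delta}\err^2d\mu$.

\emph{Case $p>1$.} Let $q=\sqrt p$, $q'=q/(q-1)$ and $b_i=\Lambda_i^{2q}$. By~\eqref{eq:point} and H\"older's inequality,
\[
\int_{\cX_\delta}\err^2d\mu\le\Big(\int_{\cX_\delta}\underline b\,d\mu\Big)^{1/q}\Big(\int_{\cX_\delta}\|x-\hat x\|^{2q'}d\mu\Big)^{1/q'}.
\]
By~\eqref{eq:Lq} and~\eqref{eq:Lambda}, the first factor is at most $K\Lambda^2$. The second integral depends only on the sample. By~\eqref{eq:nn} its expectation is at most
\[
\int_0^\infty2q'r^{2q'-1}e^{-c_0nr^m}dr\le Kn^{-2q'/m}.
\]
By Markov's inequality the second factor is at most $Kn^{-2/m}$ with probability at least $1-\varepsilon$.

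\emph{Case $p\le1$.} Given $x_j$, the number of other training points in $\cB(x_j,\Delta/2)$ is binomial with mean at least $\frac12nc_0(\Delta/2)^m\ge16\log n$. By the Chernoff bound it falls below half its mean with probability at most $n^{-2}$. So with probability at least $1-1/n$, each of these $n$ balls contains at least $\frac14nc_0(\Delta/2)^m$ training points. By~\eqref{eq:Lambda}, each ball then contains a point $x_i$ with $\Lambda_i\le\Lambda_*$, where
\[
\Lambda_*^{2p}=\frac{8\Lambda^{2p}}{c_0(\Delta/2)^m}.
\]
For $x\in\cX_\delta$ choose such a point in $\cB(\hat x,\Delta/2)$. Then $\cB(x_i,\Delta)$ contains $x$ and $\hat x$, so $\err(x)\le\Lambda_*\delta$.

Let $M=\max(\Lambda,M_1)$ and $b_i=\min\{1,(\min(\Lambda_i,\Lambda_*)\delta/(2M))^2\}$. By the last bound and~\eqref{eq:point}, $\err^2\le4M^2\,\underline b$ almost everywhere on $\cX_\delta$. We have both $b_i\le(\Lambda_i\delta/M)^{2p}$ and $b_i\le\Lambda_i^{2p}\Lambda_*^{2-2p}\delta^2/M^2$. Thus~\eqref{eq:Lambda} gives
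\[
\frac1n\sum_ib_i\le\theta:=K\min\big\{\delta^{2p},\,\delta^2\Delta^{-m(1-p)/p}\big\}.
\]
Here $n^{-2}\le\delta^2\le\theta\le KR_p(n,\Delta)\log^2n$, where we used $c_0\le1$ and $m\ge1$. By~\eqref{eq:L1},
$\int_{\cX_\delta}\err^2d\mu\le4M^2\omega(\min\{1,\theta\})\le KM^2R_p(n,\Delta)\log^3n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:net}
Let $g$ be obtained from affine functions by finitely many maxima and minima, with $g(x_i)<0$ for all $i$. Let $\bar a_1,\dots,\bar a_n$ be vectors with nonnegative entries, with $\bar a_i=\bar a_j$ whenever $x_i=x_j$. Then some ReLU network has an interpolation solution for $f^*=0$ with $f(\cdot,W^*)=g_+$ and with $a_i$ equal to $\bar a_i$ padded by zeros.
\end{lemma}

\begin{proof}
For large $K$, the functions $h_l(x)=\max_i(\bar a_{i,l}-K\|x-x_i\|_\infty)$ satisfy $h_l(x_i)=\bar a_{i,l}$. The identities $\max(s,t)=s+(t-s)_+$ and $s=s_+-(-s)_+$ show that $g$ and the $h_l$ are computed by parallel ReLU networks of a common depth, with some parameters $U^*$. Consider
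\[
f(x,W)=v_0\,g(x;U)_++\sum_{l\ge1}v_l\,h_l(x;U)_+,\qquad W=(v,U),
\]
at $U=U^*$, $v_0=1$ and $v_l=0$ for $l\ge1$. For nearby $W$ we still have $g(x_i;U)<0$. By continuity of $h_l$ in $U$, it follows that $f(x_i,W)=\sum_{l\ge1}v_l\bar a_{i,l}+o(\|W-W^*\|)$.
\end{proof}

In (b)--(d) we pick a set $J$ of indices and a slope $S\ge1$, and prescribe
\begin{equation}\label{eq:choice}
\bar a_i=Se_1\quad(i\in J),\qquad\bar a_i=e_1\quad(i\notin J).
\end{equation}
By Remark~\ref{rem:collinear}, with $B=\eta=1$ the solution is $p$-stable whenever $|J|S^{2p}\le n$. It is $(1,\Delta)$-controlled whenever $g$ is $S$-Lipschitz and $g_+$ vanishes on $\cB(x_i,\Delta)$ for all $i\notin J$.

\emph{The construction for (a)--(c).} The training points are almost surely distinct. Let $r=n^{-1/m}/32$ and $0<S\le1/r$. Let $\ell\le1/8$ satisfy $n\ell^m\to\infty$, so that $2r\le\ell$ for large $n$. Define
\[
g(x)=S\min\Big\{r,\ \ell+r-\|x\|_\infty,\ \min_i\|x-x_i\|_\infty-r\Big\},\qquad J=\{i:\|x_i\|_\infty\le2\ell\}.
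\]
Then $g$ is $S$-Lipschitz, $g(x_i)<0$, and $0\le g_+\le1$. For $i\notin J$ the function $g_+$ vanishes on $\cB(x_i,\ell/2)$. By Chebyshev's inequality, $|J|\le2n(2\ell)^m$ with probability tending to one.

On $[0,\ell]^m$ we have $g=Sr$ outside the cubes $\{\|x-x_i\|_\infty<2r\}$, $i\in J$. Their total volume is at most $2n(2\ell)^m(4r)^m=2\cdot4^{-m}\ell^m\le\ell^m/2$. Hence
\begin{equation}\label{eq:low}
L(W^*)\ge\tfrac12S^2r^2\ell^m .
\end{equation}

(a) Take $\ell=1/8$, $\bar a_i=\sqrt{2B/\eta}\,e_i$ and $S=\min\{1/r,\kappa(\sqrt{2B/\eta}+1)\}$. Each $A_t$ is diagonal with entries $\pm1$, so the solution is $p$-stable for all $p$. It is $(\kappa,\Delta)$-controlled for all $\Delta$ by the choice of $S$. Now use~\eqref{eq:low}.

(b) Define $\ell_0$ by $2(2\ell_0)^m=r^{2p}$, and take $\ell=\max\{2\Delta,\ell_0\}$, which is at most $1/8$ for large $n$. Take $S=(2(2\ell)^m)^{-1/(2p)}\in[1,1/r]$ and the gradients~\eqref{eq:choice}. Then $|J|S^{2p}\le n$, and~\eqref{eq:low} gives
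\[
L(W^*)\ge c\,r^2\ell^{-m(1-p)/p}\ge c'\min\big\{r^2\Delta^{-m(1-p)/p},\,r^{2p}\big\}.
\]

(c) Take $\ell=1/8$, $S=1/r$ and the gradients~\eqref{eq:choice}. Since $|J|\le n/2$, the Lyapunov exponent $\frac1n\sum_i\log|1-\|a_i\|^2|$ equals $-\infty$. A slight increase of the gradients outside $J$ makes it finite and negative. The error bound is~\eqref{eq:low}.

(d) For an integer $h\to\infty$ let $N=h^5$ and $\delta=1/(20h)$. Let $\mu$ be uniform on the $2N$ points that form the pairs $\{z,z+\delta e_1\}$, $z\in\{1,1+\frac1h,\dots,2-\frac1h\}^5$. Distinct pairs are at least $19\delta$ apart in $\|\cdot\|_\infty$. Put $\theta=(\delta/2)^{2p}$ and $n=\lceil N\log(1/\theta)\rceil$.

Let $Z_0$ and $Z_1$ count the pairs that receive no sample and exactly one sample. Then
\[
\EE Z_0=N(1-1/N)^n\sim N\theta,\qquad\EE Z_1=n(1-1/N)^{n-1}\sim n\theta .
\]
Changing one sample changes each count by at most $2$, so both variances are at most $2n$ by the Efron--Stein inequality. As $p\le1$, we have $N\theta^2\ge h/40^4$, and hence $n=o((N\theta)^2)$. With probability tending to one, therefore, $Z_0\le2N\theta$ and $Z_1\ge n\theta/2$. In particular $\mu(\cX_\delta^c)=Z_0/N\le2\delta^{2p}$.

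Select $\lfloor n\theta/2\rfloor$ pairs with exactly one sample. Let $J$ index their samples, and let $Y$ be the set of their unsampled points. Take $S=2/\delta$, $g(x)=\max_{y\in Y}(1-S\|x-y\|_\infty)$ and the gradients~\eqref{eq:choice}. Then $g(x_i)\le-1$ for all $i$, the function $g_+$ vanishes on $\cB(x_i,2\delta)$ for $i\notin J$, and $|J|S^{2p}\le n/2$. Finally, for large $h$,
\[
L(W^*)=\frac{|Y|}{2N}\ge\frac15\,\theta\log\frac1\theta .
\]
This proves (d). \qed

\begin{remark}
The example in (d) can also be made locally smooth in the sense of Definition~\ref{def:smooth}. Let $\tilde g:\RR^5\to[0,1]$ be smooth, $S$-Lipschitz, equal to $1$ on $Y$ and supported within $3\delta/4$ of $Y$. Let $\tilde h$ be smooth, equal to $S$ within $5\delta$ of the selected pairs and equal to $1$ within $5\delta$ of the others. Take $f=\tilde g(W_1x)+v\tilde h(W_1x)$ at $(W_1,v)=(I,0)$. The gradients and the error are unchanged. With $\delta_\appr=2\delta/\sqrt5$ we have $\|W_1x_i-x_i\|\le4\delta$, so $\|\nabla_Wf(x_i,W)\|\le(2\sqrt5+1)\|a_i\|$. The threshold at $p=1$ is thus present under the smoothness condition of~\cite{my} as well.
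\end{remark}

\subsection{Proof of Theorem~\ref{thm:relu}}
We bound the path norm $P=\sum_j|v_j|\|u_j\|$ by a small-ball argument in the style of~\cite{km}, and then conclude as in~\cite{ws}.

For a unit vector $u$ we have $\EE(u^Tx)^2=1$ and $\EE(u^Tx)^4\le3$. The Paley--Zygmund inequality and symmetry give $\mu\{u^Tx>1/2\}\ge3/32$. Half-spaces have VC dimension $d+1$. By the uniform law of large numbers for VC classes, if $n\ge K(d+\log(2/\varepsilon))$, then with probability at least $1-\varepsilon/2$ each of these half-spaces contains at least $n/16$ training points.

Let $J=\{i:\|a_i\|^2\le32^{1/p}\Gamma\}$. By~\eqref{eq:moment}, at most $n/32$ indices lie outside $J$. Hence $\frac1n\sum_{i\in J}(u^Tx_i)_+\ge\|u\|/64$ for every $u\in\RR^d$. Moreover,
\[
\|a_i\|^2\ge\sum_{j:\,u_j^Tx_i>0}\big(dv_j^2+(u_j^Tx_i)^2\big)\ge2\sqrt d\sum_j|v_j|(u_j^Tx_i)_+ .
\]
Summing over $J$ and dividing by $n$ gives $\sqrt d\,P\le F:=32^{1+1/p}\Gamma$.

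The networks with $\sqrt d\,P\le F$ are bounded by $F$ on the sphere. By the contraction inequality, their worst-case Rademacher complexity $\mathfrak R_n$ over $n$ points of the sphere is at most $2F/\sqrt n$. Theorem~1 of~\cite{sst}, for the square loss bounded by $b$, states that with probability at least $1-\varepsilon/2$ every function in a class with zero empirical loss has population loss at most
$K(\mathfrak R_n^2\log^3n+b\log(2/\varepsilon)/n)$, with $K$ absolute. Apply it with $b=(F+1)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}
Let $x\in\cX_\delta$, $i\in I(x)$ and $\|x'-x\|\le\zeta$. Both $x$ and $x'$ lie in $\cB(x_i,\nu\delta+\zeta)$. By~\eqref{eq:point},
\[
|f(x',W^*)-f^*(x)|\le\Lambda_i\zeta+\err(x)\le\Lambda_i(\delta+\zeta).
\]
For $x$ in the support of $\mu$ the left side is also at most $2M_1$. Repeat the proof of Theorem~\ref{thm:gen} with this estimate in place of~\eqref{eq:point}. \qed

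\end{document}
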